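\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\Lfour}[1]{\|#1\|_{L^4}}

\begin{document}

\title{A Short Proof of the Error Rate of the Batch-Means Estimator
in Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The batch-means estimator of Chen, Lee, Tong and Zhang recovers the asymptotic
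covariance of averaged stochastic gradient descent (SGD) from the iterates alone.
Its known analysis passes through an auxiliary linear recursion and estimates for
long products of matrices. We give a short, self-contained proof of the error bound
that uses neither. One summation by parts replaces each batch of iterates by a batch
of gradient noise, and the noise batches are martingale differences. The argument
keeps the dependence on the dimension and removes three of the five terms in the
bound. The original proof relies on a decay of the Taylor remainder of the gradient
that is missing from the hypotheses of the theorem. We show that the theorem is false
without such a condition, and we prove it under a weaker condition than the one the
original proof uses.
\end{abstract}

\section{Introduction}

Many statistical parameters are defined as the minimizer $x^*\in\R^d$ of an expected
loss $F(x)=\E f(x,\zeta)$. Given independent copies $\zeta_1,\zeta_2,\dots$ of $\zeta$
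and a starting point $x_0$, \emph{stochastic gradient descent (SGD)} computes
\begin{equation}\label{eq:sgd}
x_i=x_{i-1}-\eta_i\nabla f(x_{i-1},\zeta_i),\qquad
\eta_i=\eta i^{-\alpha},\quad \eta>0,\quad \alpha\in(\tfrac12,1).
\end{equation}
Under suitable conditions, the average $\bar x_n$ of the first $n$ iterates satisfies
$\sqrt n(\bar x_n-x^*)\Rightarrow\mathcal N(0,A^{-1}SA^{-1})$, where
$A=\nabla^2F(x^*)$ and $S=\E\nabla f(x^*,\zeta)\nabla f(x^*,\zeta)^\top$
\cite{Ruppert,PJ}. Confidence intervals for $x^*$ therefore call for an estimate of
$A^{-1}SA^{-1}$.

Chen, Lee, Tong and Zhang \cite{CLTZ} introduced an estimator $\hV$ that needs only
the iterates. It is a weighted sample covariance of $M$ batch means, where the step
sizes within each batch add up to about a constant times $N$. Their main result
\cite[Theorem~4.3]{CLTZ} states that, for fixed $d$ and sufficiently large $M$ and $N$,
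\begin{equation}\label{eq:original}
\begin{split}
\E\|\hV-A^{-1}SA^{-1}\|\lesssim{}& C_dM^{-\frac12}+C_dN^{-\frac12}
+C_d^{\frac32}(MN)^{-\frac{\alpha}{4-4\alpha}}\\
&+C_d^2M^{-1}+C_d^3M^{-1}N^{\frac{1-2\alpha}{1-\alpha}}.
\end{split}
\end{equation}
The constant $C_d$, defined in \eqref{eq:Cd}, carries the dependence on the dimension.

The purpose of this paper is to give a simple proof of this bound. The proof in
\cite{CLTZ} compares four estimators, built from independent noise, from the true
noise, from an auxiliary linear sequence, and from the iterates. It also needs
detailed estimates for the products $\prod_i(I-\eta_iA)$ and their sums. We compare
the iterates with the true noise directly, by summing \eqref{eq:sgd} over a batch.
Apart from this identity, the proof uses one elementary fourth-moment inequality and
the orthogonality of martingale differences.

The statement needs one correction: \emph{\eqref{eq:original} is false under the
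hypotheses printed in \cite{CLTZ}.} These give no rate for the Taylor remainder
$r_i=\nabla F(x_i)-A(x_i-x^*)$. The original proof derives a bound of order
$i^{-\alpha}$ for $\E|r_i|^2$ and then uses it with $i^{-2\alpha}$. Our results are
as follows.
\begin{enumerate}
\item Under the printed hypotheses alone, we prove an error bound in which the
remainder appears explicitly (Theorem~\ref{thm:main}).
\item If $\sum_i\E|r_i|^2<\infty$, then \eqref{eq:original} holds, and its first two
terms suffice (Corollary~\ref{cor:rate}). This condition is weaker than the estimate
used in the original proof. It also follows from the remainder condition in the central
limit theorem of Polyak and Juditsky \cite{PJ}, on which the confidence intervals rest.
\item There is a one-dimensional problem that meets all the printed hypotheses and for
which the left side of \eqref{eq:original} tends to infinity, even with the $M$ and $N$
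recommended in \cite{CLTZ} (Proposition~\ref{prop:false}).
\end{enumerate}

\subsection{Some related works on batch means}

The estimator has been adapted to fully online computation \cite{ZCW}, to equal batch
sizes \cite{SSV}, to nonsmooth problems \cite{Jiang} and to manifolds \cite{GJN}. These
works keep the strategy of \cite{CLTZ} and pass through a linearized sequence. So do Ni
and Huo \cite{NH}, who report a faster rate under stronger assumptions. Wei, Zhu, Lyu
and Wu \cite{WZLW} report a faster rate for a different, de-biased estimator. Singh,
Shukla and Vats \cite{SSV} already list a quadratic bound on the Taylor remainder among
their assumptions. We know of no earlier proof that some such assumption is necessary.

Our two tools are not new. Solving the recursion for $A(x_i-x^*)$ and summing by parts
is a standard way to study the full average $\bar x_n$; see Bach and Moulines
\cite{BM}, or Lauand and Meyn \cite{LM}. The fourth-moment inequality is a vector form
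of Rio's inequality \cite{Rio} with a weaker constant, and Rio's inequality has been
used for moments of SGD iterates before, for example in \cite{CWWW}. For
time-homogeneous Markov chains, the Poisson equation gives an analogous reduction of
batch means to martingales; see \cite{MNS}. The estimator built from noise batches is
one of the intermediate objects of \cite{CLTZ}. Our contribution is to apply the
summation by parts batch by batch, which makes the other intermediate objects
unnecessary. Both tools are proved below.

\subsection{Notation and organization}

We write $|x|$ for the Euclidean norm of a vector, and $\|X\|$ and $\|X\|_F$ for the
operator and Frobenius norms of a matrix. For a random vector,
$\|Z\|_{L^p}=(\E|Z|^p)^{1/p}$. Conditional expectation given
$\cF_i=\sigma(\zeta_1,\dots,\zeta_i)$ is denoted by $\E_i$. The relation $a\lesssim b$
means $a\le cb$ with $c$ depending only on $\alpha$, $\eta$ and the convexity parameter
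$\mu$ below. In particular, $c$ does not depend on $d$ or $C_d$. Constants in
$O(\cdot)$ and $\asymp$ may depend on the problem. Results of \cite{CLTZ} are numbered
as in its arXiv version.

Section~\ref{sec:background} rewrites the recursion, and Section~\ref{sec:assumptions}
gives the assumptions and a moment bound. Section~\ref{sec:estimator} states the
results and explains the proof. Section~\ref{sec:conclusion} concludes. The complete
proof of the error bound is in Appendices~\ref{app:moments} and~\ref{app:main}, and the
counterexample is analyzed in Appendix~\ref{app:false}.

\section{Background}\label{sec:background}

Define the error, the gradient noise and the Taylor remainder by
\[
\Delta_i=x_i-x^*,\qquad
\xi_i=\nabla F(x_{i-1})-\nabla f(x_{i-1},\zeta_i),\qquad
r_i=\nabla F(x_i)-A\Delta_i.
\]
Then \eqref{eq:sgd} reads $\Delta_i=\Delta_{i-1}-\eta_i\nabla F(x_{i-1})+\eta_i\xi_i$.
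Shifting the index and dividing by the step size gives
\begin{equation}\label{eq:solved}
A\Delta_i-\xi_{i+1}+r_i=\frac{\Delta_i-\Delta_{i+1}}{\eta_{i+1}}.
\end{equation}
The following examples show how differently the remainder can behave.

\begin{example}[Linear regression]
For $\zeta=(a,b)$ and $f(x,\zeta)=\frac12(a^\top x-b)^2$, the function $F$ is quadratic,
so $r_i=0$.
\end{example}

\begin{example}[A H\"older continuous Hessian]\label{ex:rough}
Let $d=1$, $x_0=0$ and $\gamma\in(0,1)$, and let $\zeta=\pm1$ with equal probability. Put
\[
f(x,\zeta)=\frac{x^2}{2}+\int_0^xh(y)\,dy-\zeta x,\qquad
h(y)=\frac14\cdot\frac{|y|^{1+\gamma}}{1+|y|^{1+\gamma}}.
\]
Here $F'(x)=x+h(x)$, $x^*=0$, $A=S=1$, $\xi_i=\zeta_i$ and $r_i=h(x_i)\ge0$.
\end{example}

\section{Assumptions and Moment Bounds}\label{sec:assumptions}

We work under Assumptions 3.1 and 3.2 of \cite{CLTZ}. Of the regularity conditions on
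$f$ listed there, we keep only their consequence $\E_i\xi_{i+1}=0$.

\begin{assumption}[Objective]\label{as:F}
The function $F$ is continuously differentiable and $\mu$-strongly convex with $\mu>0$,
its gradient is $L_F$-Lipschitz, and $A=\nabla^2F(x^*)$ exists.
\end{assumption}

It follows that $\langle\nabla F(x),x-x^*\rangle\ge\mu|x-x^*|^2$,
$|\nabla F(x)|\le L_F|x-x^*|$ and $\mu I\preceq A\preceq L_FI$.

\begin{assumption}[Noise]\label{as:noise}
There are constants $\Sigma_1,\dots,\Sigma_4$ such that, for all $i\ge0$,
\begin{enumerate}
\item $\E_i\xi_{i+1}=0$;
\item $\E_i\xi_{i+1}\xi_{i+1}^\top=S+\Sigma(\Delta_i)$, where
$\|\Sigma(\Delta)\|\le\Sigma_1|\Delta|+\Sigma_2|\Delta|^2$;
\item $\E_i|\xi_{i+1}|^4\le\Sigma_3+\Sigma_4|\Delta_i|^4$.
\end{enumerate}
\end{assumption}

The dimension constant of \cite{CLTZ} is
\begin{equation}\label{eq:Cd}
C_d=\max\bigl\{L_F,\ \Sigma_1^{2/3},\ \Sigma_2^{1/2},\ \Sigma_3^{1/2},\
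\Sigma_4^{1/4},\ \mathrm{tr}(S)\bigr\}.
\end{equation}
That paper also assumes a bound on $\mathrm{tr}\,\Sigma(\Delta)$, and the normalizations
$\eta C_d\le c\mu$ and $|\Delta_0|^2\le cC_d$. We do not need them.

\begin{lemma}\label{lem:moments}
Under Assumptions~\ref{as:F} and~\ref{as:noise}, there is an integer
$i_0\ge\max\{2,C_d^2\}$ such that
\[
\Lfour{\Delta_i}^2\lesssim C_d\,i^{-\alpha}\qquad\text{and}\qquad
\Lfour{\xi_{i+1}}^2\lesssim C_d\qquad\text{for all }i\ge i_0.
\]
It depends only on $\alpha,\eta,\mu$ and on upper bounds for $C_d$ and $|\Delta_0|$.
\end{lemma}

Bounds of this kind are known \cite{BM,CLTZ}; Appendix~\ref{app:moments} gives a short
proof. Under the two normalizations above, $i_0$ depends only on $\alpha,\eta,\mu$
and $c$.

\section{Estimator for the Asymptotic Covariance}\label{sec:estimator}

\subsection{Batch-means estimator}

Fix an integer $M\ge1$ and a real number $N\ge2$, and set
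\[
t_k=\bigl((k+1)N\bigr)^{\frac1{1-\alpha}},\qquad e_k=\lfloor t_k\rfloor,\qquad
s_k=e_{k-1}+1,\qquad n_k=e_k-e_{k-1},\qquad n=e_M.
\]
The first $e_0$ iterates are discarded. For $1\le k\le M$, let $\overline X_k$ be the
mean of $x_i$ over the batch $I_k=\{s_k,\dots,e_k\}$. Let $\overline X$ be the mean over
the union $J=\{s_1,\dots,n\}$ of these batches. The estimator of \cite{CLTZ} is
\[
\hV=\frac1M\sum_{k=1}^Mn_k(\overline X_k-\overline X)(\overline X_k-\overline X)^\top.
\]

\begin{theorem}[Error rate of the batch-means estimator]\label{thm:main}
Let Assumptions~\ref{as:F} and~\ref{as:noise} hold, and put $R=\sum_{i\in J}\E|r_i|^2$.
For all $M\ge1$ and $N\ge i_0$,
\begin{equation}\label{eq:main}
\E\|\hV-A^{-1}SA^{-1}\|\lesssim
\frac{C_d}{\sqrt M}+\frac{C_d}{\sqrt N}+\sqrt{\frac{C_dR}{M}}+\frac RM.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:rate}
Suppose in addition that
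\begin{equation}\label{eq:summable}
\sum_{i\ge1}\E|r_i|^2<\infty.
\end{equation}
Then, for all sufficiently large $N$ and all $M\ge1$,
\[
\E\|\hV-A^{-1}SA^{-1}\|\lesssim C_dM^{-\frac12}+C_dN^{-\frac12}.
\]
In particular \eqref{eq:original} holds, and $M\asymp N\asymp n^{(1-\alpha)/2}$ gives the
rate $n^{-(1-\alpha)/4}$. Condition \eqref{eq:summable} is satisfied if, for some
$K<\infty$, some $\gamma\in(0,1]$ with $\alpha(1+\gamma)>1$, and all $x$ near $x^*$,
\begin{equation}\label{eq:PJ}
|\nabla F(x)-A(x-x^*)|\le K|x-x^*|^{1+\gamma}.
\end{equation}
\end{corollary}

For the step sizes in \eqref{eq:sgd}, condition \eqref{eq:PJ} with $\alpha(1+\gamma)>1$
is the one imposed by Polyak and Juditsky \cite{PJ}. It holds with $\gamma=1$, and so
for every $\alpha\in(\frac12,1)$, whenever $\nabla^2F$ is Lipschitz near $x^*$.

\begin{remark}[Comparison of hypotheses]
In \cite[Appendix~D.4]{CLTZ}, the expected squared remainders in batch $k$ are shown to
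sum to $O(C_d^3n_ks_k^{-\alpha})$. The bound used afterwards is
$C_d^3n_ks_k^{-2\alpha}$, which produces the last term of \eqref{eq:original}. This
second bound is summable over $k$, so it implies \eqref{eq:summable}. The original proof
also uses that $M$ is at most polynomial in $N$ \cite[Lemma~D.2]{CLTZ}, and that
$\nabla f(\cdot,\zeta)$ is Lipschitz at $x^*$ in $L^4$ \cite[Lemma~D.4]{CLTZ}. We use
neither.
\end{remark}

The next result shows that \eqref{eq:summable} cannot simply be dropped, and that the
threshold $1$ in $\alpha(1+\gamma)>1$ cannot be lowered.

\begin{proposition}\label{prop:false}
Example~\ref{ex:rough} satisfies Assumptions~\ref{as:F} and~\ref{as:noise}. If
$\alpha(1+\gamma)<1$, then for every $\eta>0$ there is $c>0$ such that, for all
sufficiently large $M$ and $N$,
\[
\E\hV\ge c\,M^{-1}n^{1-\alpha(1+\gamma)}.
\]
Hence $\E|\hV-A^{-1}SA^{-1}|\to\infty$ if $M\asymp\log n$. When
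$\gamma<\frac{1-\alpha}{2\alpha}$, the same is true for
$M\asymp N\asymp n^{(1-\alpha)/2}$.
\end{proposition}

\begin{remark}[Consistency without a remainder condition]
Assumptions~\ref{as:F} and~\ref{as:noise} alone do give consistency if $N$ grows slowly
enough. For every $\epsilon>0$ there is $K_\epsilon$ with
$|r_i|\le\epsilon|\Delta_i|+K_\epsilon|\Delta_i|^2$. Lemma~\ref{lem:moments} then gives
$\E|r_i|^2=o(i^{-\alpha})$, so $\omega_n:=n^{\alpha-1}\sum_{i\le n}\E|r_i|^2\to0$. Since
$n^{1-\alpha}\le2MN$, we have $R/M\le2N\omega_n$. The bound \eqref{eq:main} thus tends
to zero whenever $M,N\to\infty$ and $N\omega_n\to0$.
\end{remark}

\subsection{Idea of the proof}

When \eqref{eq:solved} is summed over an interval ending at time $t$, its right side
nearly telescopes. What is left has the size of $\Delta_t/\eta_t$, namely
$t^{\alpha/2}$, however long the interval is. This gives the following lemma, which
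replaces the analysis of the linearized sequence.

\begin{lemma}\label{lem:block}
Let Assumptions~\ref{as:F} and~\ref{as:noise} hold. For an interval
$I=\{s,\dots,t\}$ with $s\ge i_0$ and length $m\ge1$, put
\[
Y_I=\frac1{\sqrt m}\sum_{i\in I}A\Delta_i,\qquad
W_I=\frac1{\sqrt m}\sum_{i\in I}\xi_{i+1}.
\]
Then
\[
\Lfour{W_I}^2\lesssim C_d,\qquad
\E|Y_I-W_I|^2\lesssim\frac{C_d\,t^\alpha}{m}+\sum_{i\in I}\E|r_i|^2.
\]
\end{lemma}

For every batch, $t^\alpha/m\le2/N$. Up to the centering, $A\hV A$ is the average of
the matrices $Y_{I_k}Y_{I_k}^\top$, and replacing each $Y_{I_k}$ by $W_{I_k}$ costs
$N^{-1/2}$ plus the remainder terms. After their conditional means are subtracted, the
matrices $W_{I_k}W_{I_k}^\top$ are exactly orthogonal, which gives the term $M^{-1/2}$.
Correlations between batches never have to be estimated. The centering is handled by
the same lemma with $I=J$.

\section{Conclusions}\label{sec:conclusion}

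The error bound for the batch-means estimator follows from a moment bound and a
summation by parts, once the missing condition on the Taylor remainder is supplied. The
proof uses the batch boundaries only through the two inequalities \eqref{eq:geometry}
below. Theorem~\ref{thm:main} therefore holds for any consecutive deterministic batches
that satisfy them. We have not tried to sharpen the term $N^{-1/2}$, and we leave open
whether \eqref{eq:original} holds in the borderline case $\alpha(1+\gamma)=1$.

\appendix

\section{Supplement to Section~\ref{sec:assumptions}}\label{app:moments}

\begin{lemma}\label{lem:two}
If $U,V\in L^4$ are random vectors with $\E[V\mid U]=0$, then
$\Lfour{U+V}^2\le\Lfour{U}^2+4\Lfour{V}^2$.
\end{lemma}

\begin{proof}
Square $|u+v|^2=|u|^2+2\langle u,v\rangle+|v|^2$, and use
$|\langle u,v\rangle|\le|u||v|$ and $4|u||v|^3\le2|u|^2|v|^2+2|v|^4$. This gives
\[
|u+v|^4\le|u|^4+4|u|^2\langle u,v\rangle+8|u|^2|v|^2+3|v|^4.
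\]
At $(U,V)$ the second term has mean zero. With $a=\Lfour U^2$ and $b=\Lfour V^2$, the
Cauchy--Schwarz inequality yields $\E|U+V|^4\le a^2+8ab+3b^2\le(a+4b)^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Let $a_i=\Lfour{\Delta_i}^2$. The assumptions and \eqref{eq:Cd} give
\[
|\Delta_{i-1}-\eta_i\nabla F(x_{i-1})|^2\le(1-2\mu\eta_i+C_d^2\eta_i^2)|\Delta_{i-1}|^2,
\qquad \Lfour{\xi_i}^2\le C_d+C_d^2a_{i-1}.
\]
Apply Lemma~\ref{lem:two} with $U=\Delta_{i-1}-\eta_i\nabla F(x_{i-1})$ and
$V=\eta_i\xi_i$. By induction every $a_i$ is finite, and
\[
a_i\le(1-2\mu\eta_i+5C_d^2\eta_i^2)\,a_{i-1}+4C_d\eta_i^2.
\]
Put $b_i=a_i/\eta_i$. Since $\eta_{i-1}/\eta_i=1+O(1/i)=1+o(\eta_i)$, for all large $i$
we have $\mu\eta_i<1$ and $b_i\le(1-\mu\eta_i)b_{i-1}+4C_d\eta_i$, that is,
\[
b_i-4C_d/\mu\le(1-\mu\eta_i)\,(b_{i-1}-4C_d/\mu).
\]
As $\sum_i\eta_i=\infty$, the left side is at most $1\le C_d/\mu$ from some index $i_0$
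on, so that $a_i\le5C_d\eta_i/\mu$. Enlarge $i_0$ so that
$i_0^\alpha\ge\max\{2,C_d^2\}$. Then $\Lfour{\xi_{i+1}}^2\le C_d+C_d^2a_i\lesssim C_d$
for $i\ge i_0$. Each threshold used depends only on $\alpha,\eta,\mu$ and upper bounds
for $C_d$ and $|\Delta_0|$.
\end{proof}

\section{Consistency Proof of the Batch-Means Estimator}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:block}}

Adding one term at a time in Lemma~\ref{lem:two} gives
$\Lfour{W_I}^2\le\frac4m\sum_{i\in I}\Lfour{\xi_{i+1}}^2\lesssim C_d$.
Next, sum \eqref{eq:solved} by parts:
\begin{equation}\label{eq:abel}
B_I:=\sum_{i\in I}(A\Delta_i-\xi_{i+1}+r_i)
=\frac{\Delta_s}{\eta_s}-\frac{\Delta_{t+1}}{\eta_{t+1}}
+\sum_{i\in I}\Bigl(\frac1{\eta_{i+1}}-\frac1{\eta_i}\Bigr)\Delta_i.
\end{equation}
Since $0\le\eta_{i+1}^{-1}-\eta_i^{-1}\lesssim i^{\alpha-1}$, the triangle inequality and
Lemma~\ref{lem:moments} give
\begin{equation}\label{eq:boundary}
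\|B_I\|_{L^2}\lesssim\sqrt{C_d}\,\Bigl(t^{\alpha/2}+\sum_{i=1}^ti^{\alpha/2-1}\Bigr)
\lesssim\sqrt{C_d}\;t^{\alpha/2}.
\end{equation}
The claim follows from $Y_I-W_I=m^{-1/2}(B_I-\sum_{i\in I}r_i)$ and
$|\sum_{i\in I}r_i|^2\le m\sum_{i\in I}|r_i|^2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The batches satisfy
\begin{equation}\label{eq:geometry}
s_k^\alpha\ge kN,\qquad n_k\ge\tfrac12Ne_k^\alpha.
\end{equation}
The first inequality holds because $s_k>t_{k-1}$ and $\frac{\alpha}{1-\alpha}>1$. For the
second, $t_{k-1}\le\frac k{k+1}t_k$ gives $n_k\ge\frac{t_k}{k+1}-1=Nt_k^\alpha-1$, and
$N\ge2$. In particular $s_1\ge N\ge i_0$, so Lemma~\ref{lem:block} applies to each $I_k$
and to $J\supseteq I_M$, always with $t^\alpha/m\le2/N$.

Write $Y_k=Y_{I_k}$, $W_k=W_{I_k}$ and $Q_k=\E_{s_k}W_kW_k^\top$. Subtracting $x^*$ from
all iterates leaves $\hV$ unchanged, so
$MA\hV A=\sum_kY_kY_k^\top-Y_JY_J^\top$. Hence $A\hV A-S=T_1+T_2+T_3-T_4$, where
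\begin{align*}
T_1&=\frac1M\sum_{k=1}^M(W_kW_k^\top-Q_k), &
T_2&=\frac1M\sum_{k=1}^M(Q_k-S),\\
T_3&=\frac1M\sum_{k=1}^M(Y_kY_k^\top-W_kW_k^\top), &
T_4&=\frac1MY_JY_J^\top.
\end{align*}

\emph{Term $T_1$.} The vector $W_k$ is $\cF_{s_{k+1}}$-measurable. The summands are
therefore martingale differences, and are orthogonal for the Frobenius inner product.
Subtracting a conditional mean does not increase a second moment, so
\[
(\E\|T_1\|)^2\le\E\|T_1\|_F^2\le\frac1{M^2}\sum_{k=1}^M\E|W_k|^4\lesssim\frac{C_d^2}{M}.
\]

\emph{Term $T_2$.} The cross terms in $Q_k$ vanish, so
$Q_k-S=n_k^{-1}\sum_{i\in I_k}\E_{s_k}\Sigma(\Delta_i)$. For $i\in I_k$ we have
$i^\alpha\ge kN\ge kC_d^2$. By Assumption~\ref{as:noise} and Lemma~\ref{lem:moments},
\[
\E\|\Sigma(\Delta_i)\|\lesssim C_d^2\,i^{-\alpha/2}+C_d^3\,i^{-\alpha}\le2C_d\,k^{-1/2}.
\]
Averaging over $i$ and $k$ gives $\E\|T_2\|\lesssim C_dM^{-1/2}$.

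\emph{Term $T_3$.} Let $D_k=Y_k-W_k$, so that
$\|Y_kY_k^\top-W_kW_k^\top\|\le2|W_k||D_k|+|D_k|^2$. The Cauchy--Schwarz inequality and
Lemma~\ref{lem:block} give
\[
\E\|T_3\|\lesssim\sqrt{C_d\,\delta}+\delta,\qquad\text{where}\quad
\delta:=\frac1M\sum_{k=1}^M\E|D_k|^2\lesssim\frac{C_d}N+\frac RM.
\]

\emph{Term $T_4$.} By Lemma~\ref{lem:block},
$\E\|T_4\|\le\frac2M\bigl(\E|W_J|^2+\E|Y_J-W_J|^2\bigr)\lesssim(C_d+R)/M$.

Adding the four bounds and using $\|A^{-1}\|\le1/\mu$ proves \eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

Under \eqref{eq:summable} we have $R\le\sum_{i\ge N}\E|r_i|^2\le C_d$ for all large $N$,
whatever $M$ is. The last two terms of \eqref{eq:main} are then each at most
$C_dM^{-1/2}$.

The left side of \eqref{eq:PJ} is always at most $2L_F|x-x^*|$. So if \eqref{eq:PJ}
holds near $x^*$, it holds on $\R^d$ with a larger $K$. Lemma~\ref{lem:moments} then gives
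$\E|r_i|^2\le K^2\Lfour{\Delta_i}^{2+2\gamma}=O(i^{-\alpha(1+\gamma)})$, which is
summable. \qed

\section{Proof of Proposition~\ref{prop:false}}\label{app:false}

In Example~\ref{ex:rough}, $h$ is continuously differentiable, $h(0)=h'(0)=0$ and
$|h'|\le\frac12$. Thus $F\in C^2$ and $\frac12\le F''\le\frac32$. Since $\xi_i=\pm1$,
Assumption~\ref{as:noise} holds with $\Sigma(\cdot)=0$ and $\Sigma_3=1$. The further
conditions of \cite{CLTZ} mentioned in Section~\ref{sec:assumptions} also hold when
$\eta$ is small. Put $p=\alpha(1+\gamma)/2<\frac12$. The constants below are positive
and depend only on $\alpha,\eta,\gamma$.

\emph{Step 1: $\E h(x_i)\asymp i^{-p}$ for large $i$.} The upper bound follows from
Lemma~\ref{lem:moments}. For the lower bound, $xF'(x)\le\frac32x^2$ gives
\[
\E x_i^2=\E\bigl(x_{i-1}-\eta_iF'(x_{i-1})\bigr)^2+\eta_i^2
\ge(1-3\eta_i)\E x_{i-1}^2+\eta_i^2.
\]
Fix $j$ with $c_0:=\eta_j\le\frac13$. Then $\E x_j^2\ge c_0\eta_j$, and induction gives
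$\E x_i^2\ge(1-3\eta_i)c_0\eta_i+\eta_i^2\ge c_0\eta_i$ for $i>j$. The Paley--Zygmund
inequality states that $\Pr(Z\ge\frac12\E Z)\ge(\E Z)^2/(4\E Z^2)$ for $Z\ge0$. Since
$\E x_i^4=O(\eta_i^2)$, it shows that $\Pr(x_i^2\ge c_0\eta_i/2)$ is bounded away from
zero. As $h(x)$ is nonnegative and increasing in $|x|$, the lower bound follows.

\emph{Step 2: the running means drift.} For $1\le k\le M$, let $Z_k$ be the mean of
$x_i$ over $s_1\le i\le e_k$, so that $Z_M=\overline X$. Taking expectations in
\eqref{eq:abel} and using \eqref{eq:boundary},
\[
(e_k-e_0)\,\E Z_k=-\sum_{i=s_1}^{e_k}\E h(x_i)+O(e_k^{\alpha/2}).
\]
We have $e_k\ge4e_0$ because $t_1\ge4t_0$. By Step~1 the sum is therefore of exact order
$e_k^{1-p}$, and $1-p>\alpha/2$. So for all large $N$ and all $1\le k\le M$,
\[
c_1e_k^{-p}\le-\E Z_k\le c_2e_k^{-p}.
\]

\emph{Step 3: the drift inflates $\hV$.} Fix $\theta\in(0,1)$ with
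$c_1\theta^{-p/(1-\alpha)}>2c_2$, and let $\ell=\lfloor\theta M\rfloor$. As
$M,N\to\infty$ we have $e_\ell/n\to\theta^{1/(1-\alpha)}$. Hence eventually
$\E(Z_M-Z_\ell)\ge c_1e_\ell^{-p}-c_2n^{-p}\ge c_2n^{-p}$. Keep only the first $\ell$
batches in $\hV$ and apply Jensen's inequality twice:
\[
M\,\E\hV\ge\E\sum_{k=1}^{\ell}n_k(\overline X_k-Z_M)^2
\ge(e_\ell-e_0)\,\E(Z_\ell-Z_M)^2
\ge\tfrac34\,e_\ell\,c_2^2\,n^{-2p}\ge c\,n^{1-2p}.
\]
This is the stated bound, and it diverges for $M\asymp\log n$. For
$M\asymp n^{(1-\alpha)/2}$ it is of order $n^{(1-\alpha)/2-\alpha\gamma}$, which diverges
when $\gamma<\frac{1-\alpha}{2\alpha}$. \qed

\end{document}
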